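\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}

\title{Energy-Time Optimal Decoding, up to Logarithmic Factors, Using Product Codes and Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blake recently showed that, for some binary symmetric channel, decoders in the Thompson VLSI model can meet the known energy and time lower bounds up to polylogarithmic factors. A short, self-contained proof of this theorem is given that needs no message routing. The code is a product of expander codes, so a round of bit flipping consists of two matrix multiplications, which a mesh performs by cyclic shifts. Let $N$ be the block length and $D\in\{2,3\}$ the dimension of the circuit. For some $c>0$ and every target error probability $f$ with $e^{-cN}\le f\le1/2$, the decoder takes $O(L^{1/D}\log L)$ clock cycles and $O(NL^{1/D}\log L)$ energy, where $L=\log(N/f)$. The three-dimensional case needs no circuit-folding assumption. Concatenation extends the bounds, for both encoding and decoding, to every fixed rate below the capacity of any binary symmetric channel.
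\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{reliable} decoder has to move information across a chip, and this costs both time and energy. In the Thompson model \cite{thompson}, a planar decoder of positive rate, block length $N$ and error probability $f(N)$ needs energy of order roughly $N\sqrt{-\log f(N)}$. If it uses no more than this, it needs roughly $\sqrt{-\log f(N)}$ clock cycles \cite{bk}.

Blake \cite{blake} proved that both bounds can be met at once, up to polylogarithmic factors. His theorem gives a binary symmetric channel and a constant $c>0$ such that, for every $f(N)\ge e^{-cN}$ tending to zero, there are codes of positive rate whose decoders have error probability $O(f(N))$, and time and energy
\begin{equation}
T=O\big((-\log f(N))^{1/D}\polylog N\big),\qquad
E=O\big(N(-\log f(N))^{1/D}\polylog N\big).\label{eq:blake}
\end{equation}
Here $D=2$ for planar circuits. The case $D=3$ is obtained under the assumption that a processor and its memory can be folded into a cube of comparable volume. Most of the proof is devoted to routing the edges of an unstructured Tanner graph through a mesh without overloading any node.

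We observe that the routing problem disappears if the code is chosen to fit the mesh. Arrange $n^2$ bits in an $n\times n$ array, and require each row and each column to lie in one expander code of length $n$, with parity-check matrix $H$. If $Y$ is the received array, then the syndromes of all the columns form the matrix $\Sigma=HY\bmod 2$. The numbers of unsatisfied checks at all the bits form the matrix $H^{\mathsf T}\Sigma$. So a round of bit flipping is two matrix multiplications. An $n\times n$ mesh multiplies matrices in $O(n)$ steps, with a data movement that does not depend on their entries. There are no addresses, queues or routing conflicts, and every node has constant size.

This proves \eqref{eq:blake} in both dimensions, without the folding assumption and with smaller logarithmic factors (Table~\ref{tab:compare}). A standard concatenation then answers three questions raised in \cite[Sec.~XV]{blake}: the bounds hold for every binary symmetric channel, at every fixed rate below capacity, and for the encoder together with the decoder.

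\begin{table}[h]
\centering
\caption{Decoder upper bounds at error probability $e^{-cN}$ in dimension $D\in\{2,3\}$. The channel and $c$ may differ between rows.}\label{tab:compare}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
 & Area or volume & Clock cycles & Energy\\
\hline\hline
Blake \cite{blake} & $O(N\log^2N)$ & $O(N^{1/D}\log^2N\log\log N)$ & $O(N^{1+1/D}\log^4N\log\log N)$\\
\hline
Theorem~\ref{thm:main} & $O(N)$ & $O(N^{1/D}\log N)$ & $O(N^{1+1/D}\log N)$\\
\hline
\end{tabular}
\end{table}

\textbf{Note:} Logarithms are natural unless a base is shown. We write $\mathrm{BSC}(p)$ for the binary symmetric channel with crossover probability $p$, and $1-h(p)$ for its capacity in bits. Implied constants may depend on the channel and the rate, but not on $N$ or $f$.

\section{Paper outline}

Section~\ref{sec:prior} reviews earlier work, Section~\ref{sec:model} fixes the model, and Section~\ref{sec:outline} outlines the argument. Sections~\ref{sec:code}--\ref{sec:parallel} contain the whole proof of the main theorem. Two supplements follow. Section~\ref{sec:capacity} treats encoding and capacity. Section~\ref{sec:routing} gives a short proof of the routing theorems of \cite{blake}, which our decoder does not need but which apply to other algorithms on graphs.

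\section{Prior work}\label{sec:prior}

Area-time bounds for coding circuits go back to El Gamal, Greene and Pang \cite{egp}. Energy lower bounds were given by Grover, Goldsmith and Sahai \cite{ggs}. The bounds that we compare against are those of Blake and Kschischang \cite{bk}, for codes of positive rate on a fixed noisy erasure or binary symmetric channel. They show that a planar decoder with area $V$, time $T$ and all inputs presented at the start satisfies
\begin{equation}
VT=\Omega\big(N\sqrt{-\log f(N)}\big),\qquad VT^2=\Omega\big(-N\log f(N)\big),\label{eq:lower}
\end{equation}
when $f$ decreases to zero and $-\log f(N)=o(N)$. For exponentially small $f$ the same bounds hold up to an arbitrarily slowly growing factor. They give corresponding bounds for encoders. In three dimensions they prove the energy bound $\Omega(N(-\log f(N))^{1/3})$, with energy measured as the total distance travelled by all bits.

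The closest work to ours is \cite{blake}, which builds on the thesis \cite{blakethesis}. It combines a random placement of a Tanner graph on a mesh, an analysis of routing conflicts, a design for the address logic and memory of a node, and the decoding theorem of Burshtein and Miller \cite{bm}. One could replace the placement argument by sorting on the mesh \cite{tk}, but the addresses would remain and the work would pass to the sorting theorem. We keep one idea from \cite{blake}, that of running independent blocks in parallel to reach a prescribed error probability.

Our other ingredients are classical. Bit flipping is due to Gallager \cite{gallager}, and Zyablov and Pinsker \cite{zp} showed that decoders of this kind can correct a linear number of errors. Lemmas~\ref{lem:expander} and~\ref{lem:flip} are the expander argument of Sipser and Spielman \cite{ss}, with convenient constants. Product codes and their decoding one axis at a time are due to Elias \cite{elias}, and Lemma~\ref{lem:product} is the standard estimate for that decoder. Viderman \cite{viderman} uses products in a related way to preserve linear-time encoding and decoding. Lemma~\ref{lem:cannon} is Cannon's algorithm \cite{cannon}. Section~\ref{sec:capacity} uses Forney's concatenation \cite{forney} with a small inner code, as in \cite{spielman}.

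Product codes are also well known to give efficient decoders in hardware \cite{condo,fougstedt}, and products of an expander matrix with a square array occur in the decoding of quantum expander codes \cite{ostrev}. Our contribution is the observation that a product code, bit flipping and Cannon's algorithm together prove \eqref{eq:blake}.

\section{The Thompson Model and the Mesh Network}\label{sec:model}

\subsection{The model}

Fix $D\in\{2,3\}$. As in \cite{thompson,blake}, a circuit consists of gates of bounded fan-in and wires, laid out on the $D$-dimensional unit grid. Wires may branch, and in the plane they may cross. A gate takes one clock cycle, and a wire delivers its value within the cycle. All inputs are presented at the start, and input and output nodes may lie anywhere. If the circuit occupies $V$ grid cells and runs for $T$ cycles, its energy is $E=qVT$, where $q\le1$ is the average fraction of active cells. We always use the bound $E\le VT$.

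\subsection{A mesh with nodes of constant size}\label{subsec:mesh}

Our mesh has nodes indexed by $\Z_n^D$. Each node has $O(1)$ register bits and $O(1)$ hard-wired bits. Two nodes are \emph{neighbours} if they differ by $\pm1$ modulo $n$ in one coordinate and agree in the others. In a \emph{step}, all nodes execute the same instruction from a fixed finite list. The instruction updates a node's registers as a function of its own bits and those of its neighbours.

A fixed program of $t=O(n\log n)$ steps gives a Thompson circuit with
\begin{equation}
V=O(n^D),\qquad T=O(t).\label{eq:layout}
\end{equation}
Indeed, a node is a circuit of constant size, so it fits in a square or cube of constant side and performs a step in $O(1)$ cycles. Along each axis, place the indices in the usual folded order $0,n-1,1,n-2,\dots$. Neighbours are then at most two places apart, so $O(1)$ wire tracks per line of nodes connect them. The program sits in a shift register of size $O(t)=o(n^D)$, loaded from constants at the start. The $O(1)$ bits of the current instruction reach all nodes on comb-shaped wires, which take $O(1)$ further tracks per line.

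\section{Main Theorem Outline}\label{sec:outline}

The main result is Theorem~\ref{thm:main}, which gives \eqref{eq:blake} with explicit logarithmic factors on a sufficiently good binary symmetric channel.

\textbf{Proof outline:} Section~\ref{sec:code} builds a code of length $n^D$ in which $O(\log n)$ rounds of bit flipping along axis-parallel lines correct a constant fraction of errors. Section~\ref{sec:multiply} performs each round in $O(n)$ steps. One block is therefore decoded in $O(n\log n)$ steps, with error probability $\exp(-\Omega(n^D))$. Section~\ref{sec:parallel} takes $n^D$ proportional to $\log(N/f)$ and places blocks side by side.

\section{A Product of Expander Codes}\label{sec:code}

\subsection{The component code}

Fix $0<\varepsilon<1$. For a zero-one matrix $H$ and a set $S$ of its columns, let $\Gamma(S)$ be the set of rows that have a one in some column of $S$.

\begin{lem}\label{lem:expander}
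There is a constant $0<\delta<1$, depending only on $\varepsilon$, with the following property. For every $n\ge24/\varepsilon$, some $n\times n$ zero-one matrix $H$ has at most $\varepsilon n$ nonzero rows, has exactly $24$ ones in each column, and satisfies
\[
|\Gamma(S)|>22|S|\qquad\text{whenever }1\le|S|\le2\delta n.
\]
\end{lem}

\begin{IEEEproof}
Take $24$ disjoint groups of $b=\lfloor\varepsilon n/24\rfloor\ge\varepsilon n/48$ rows. In each column put a one in a uniformly random row of each group, with all choices independent. Fix a set $S$ of $s$ columns and reveal its $24s$ ones in turn. Given the earlier ones, each lands in a row already used with probability at most $s/b$. If $|\Gamma(S)|\le22s$, this happens at least $2s$ times. So the probability that some set of size $s$ fails is at most
\[
\binom ns\binom{24s}{2s}\Big(\frac sb\Big)^{2s}
\le\Big(\frac{en}{s}\Big)^s2^{24s}\Big(\frac{48s}{\varepsilon n}\Big)^{2s}
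=\Big(\frac{Ks}{n}\Big)^s,
\qquad K=\frac{2^{24}48^2e}{\varepsilon^2}.
\]
With $\delta=1/(6K)$, the sum over $1\le s\le2\delta n$ is at most $\sum_{s\ge1}3^{-s}<1$.
\end{IEEEproof}

Fix this $H$ and let $C=\{x\in\{0,1\}^n:Hx=0\bmod2\}$. We call the rows of $H$ \emph{checks}. One \emph{round} on a word $y$ computes
\begin{equation}
\sigma=Hy\bmod2,\qquad u=H^{\mathsf T}\sigma\in\{0,\dots,24\}^n,\label{eq:round}
\end{equation}
and flips every bit $y_v$ with $u_v>12$. In other words, a bit is flipped when most of its checks are unsatisfied.

\begin{lem}\label{lem:flip}
If $y$ differs from a codeword $x\in C$ in at most $\delta n$ positions, then $\lceil\log_2n\rceil$ rounds turn $y$ into $x$.
\end{lem}

\begin{IEEEproof}
Let $B$ and $B'$ be the sets of wrong positions before and after a round. A codeword is left unchanged, so it suffices to show that $0<|B|\le\delta n$ implies $|B'|<|B|/2$.

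Every $v\in B'$ lies in at least $12$ checks that contain an element of $B$ other than $v$. If $v\in B$, then $v$ was not flipped, and its satisfied checks have this property. If $v\notin B$, then $v$ was flipped, and its unsatisfied checks have this property.

Suppose that $|B'|\ge|B|/2$. Choose $F\subseteq B'$ of size $\lceil|B|/2\rceil$ and put $S=B\cup F$. Then $|S|\le2\delta n$ and $|S|\le3|F|$. Among the $24|S|$ ones in the columns of $S$, at least $12|F|$ share a row with another. The ones that share occupy at most half as many rows as their number. Hence
\[
|\Gamma(S)|\le24|S|-6|F|\le22|S|,
\]
which contradicts Lemma~\ref{lem:expander}.
\end{IEEEproof}

\subsection{The product code}

Let $C^{\otimes D}$ be the set of binary arrays indexed by $\Z_n^D$ in which every axis-parallel line belongs to $C$. Each of the $Dn^{D-1}$ lines imposes at most $\varepsilon n$ linear equations, so the rate is at least $1-D\varepsilon$.

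The decoder makes $D$ \emph{passes}. In pass $j$ it applies $\lceil\log_2n\rceil$ rounds to every line along axis $j$.

\begin{lem}\label{lem:product}
This decoder corrects every pattern of fewer than $(\delta n)^D$ errors.
\end{lem}

\begin{IEEEproof}
A \emph{$j$-slice} is a set of positions obtained by fixing the last $D-j$ coordinates. Let $w_j$ be the number of $j$-slices that contain an error after pass $j$, with $w_0$ the initial number of errors. A $j$-slice is the disjoint union of $n$ slices of dimension $j-1$, and each of its lines along axis $j$ meets each of these once. If at most $\delta n$ of them contain an error before pass $j$, then Lemma~\ref{lem:flip} corrects the entire $j$-slice. Thus $w_j\le w_{j-1}/(\delta n)$, and so $w_D<1$.
\end{IEEEproof}

\section{Decoding by Matrix Multiplication}\label{sec:multiply}

Store the array on the mesh, one bit per node.

\begin{lem}[Cannon's algorithm]\label{lem:cannon}
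Fix an axis and an $n\times n$ zero-one matrix $A$. With two hard-wired bits per node, the mesh can compute $Ay\bmod32$ for all lines $y$ along that axis in $O(n)$ steps. Entry $i$ of each result is left at node $i$ of its line.
\end{lem}

\begin{IEEEproof}
If $D=3$, cut the mesh into parallel planes containing the given direction and treat them simultaneously. So let node $(i,k)$ hold $Y_{i,k}$, with indices modulo $n$. We compute $AY$, working on a copy of $Y$.

First rotate column $k$ by $k$ places, so that node $(i,k)$ holds $Y_{i+k,k}$. To do this, use one hard-wired bit to mark column $0$. In each of $n-1$ steps, rotate every unmarked column by one place and then spread the mark to the next column. The other hard-wired bit of node $(i,k)$ is $A_{i,i+k}$, which it now loads into a register.

Clear a five-bit accumulator at each node and repeat the following $n$ times. Node $(i,k)$ adds the product of its two entries to its accumulator. It then takes the $A$-entry of node $(i,k+1)$ and the $Y$-entry of node $(i+1,k)$. At the end its accumulator holds, modulo $32$,
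\[
\sum_{t=0}^{n-1}A_{i,\,i+k+t}\,Y_{i+k+t,\,k}=(AY)_{i,k}.
\]
\end{IEEEproof}

Apply the lemma with $A=H$ and keep the lowest bit, which gives $\sigma$ in \eqref{eq:round}. Apply it to $\sigma$ with $A=H^{\mathsf T}$, which gives $u$ exactly because $24<32$. Each node then decides whether to flip its own bit. So one round on all lines along an axis takes $O(n)$ steps. Only two matrices and $D$ axes occur, so each node needs $O(1)$ hard-wired bits. By \eqref{eq:layout}, the decoder of Lemma~\ref{lem:product} is a Thompson circuit with
\begin{equation}
V=O(n^D),\qquad T=O(n\log n).\label{eq:block}
\end{equation}
The code is linear, so the message can be read directly from the nodes of an information set.

\section{Parallelization and the Tight Upper Bound}\label{sec:parallel}

We use Hoeffding's inequality \cite{hoeffding}: if $W$ is a sum of $M$ independent zero-one variables, each of mean at most $p$, then $P(W\ge(p+t)M)\le e^{-2t^2M}$ for $t>0$.

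\begin{thm}\label{thm:main}
Let $D\in\{2,3\}$ and $0<R<1$. There are constants $0<p<1/2$ and $c>0$ such that the following holds for all sufficiently large $N$. Let $e^{-cN}\le f\le1/2$ and put $L=\log(N/f)$. Then some binary linear code of length $N$ and rate at least $R$ has a $D$-dimensional decoder with block error probability at most $f$ on $\mathrm{BSC}(p)$, and
\[
V=O(N),\qquad T=O(L^{1/D}\log L),\qquad E=O(NL^{1/D}\log L).
\]
\end{thm}

\begin{IEEEproof}
Take $\varepsilon=(1-R)/4$ and the corresponding $\delta$ from Lemma~\ref{lem:expander}. Set
\[
p=\delta^D/2,\qquad a=2p^2,\qquad c=\varepsilon a/16,\qquad n=\big\lceil(L/a)^{1/D}\big\rceil,\qquad M=n^D.
\]
For large $N$ we have $\log N\le L\le2cN$. Hence $n\ge24/\varepsilon$ and $L/a\le M\le8L/a\le\varepsilon N$.

Use $\lfloor N/M\rfloor$ separate blocks of the code $C^{\otimes D}$, and fill the remaining positions, of which there are fewer than $\varepsilon N$, with zeros. The rate is at least $(1-\varepsilon)(1-D\varepsilon)\ge R$. By Lemma~\ref{lem:product}, a block fails only if it suffers at least $\delta^DM=2pM$ errors. By Hoeffding's inequality this has probability at most $e^{-aM}\le e^{-L}=f/N$. So the probability that any block fails is at most $f$.

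Give each block its own mesh. By \eqref{eq:block}, $V=O(N)$ and $T=O(n\log n)=O(L^{1/D}\log L)$. Finally, $E\le VT$.
\end{IEEEproof}

Since $f\le1/2$, we have $L=O((-\log f)\log N)$, and also $\log L=O(\log N)$. Theorem~\ref{thm:main} therefore gives \eqref{eq:blake}, with $\log^{1+1/D}N$ as the polylogarithmic factor. Up to such factors it meets both bounds in \eqref{eq:lower}, and the three-dimensional energy bound. The choice $f=e^{-cN}$ gives the second row of Table~\ref{tab:compare}.

\begin{rem}
The decoder also runs on the planar mesh of \cite{blake}, where each node is a processor of area $\Theta(\log^2N)$ linked only to adjacent nodes. In the folded order, an exchange between neighbours takes at most two hops. Each processor can generate the instructions from its own loop counters, so no broadcast is needed. At the cost of $O(\log\log N)$ cycles per operation used in \cite{blake}, the case $f=e^{-cN}$ has area $O(N\log^2N)$ and time $O(N^{1/2}\log N\log\log N)$. So the bounds of \cite{blake} are recovered on that architecture too.
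\end{rem}

\section{Encoding and Rates up to Capacity}\label{sec:capacity}

Here we also use Shannon's coding theorem \cite{shannon}: for $0<R'<1-h(p)$ and $\eta>0$, there is a code $\{0,1\}^k\to\{0,1\}^\ell$ with $k/\ell\ge R'$ in which every message is decoded wrongly on $\mathrm{BSC}(p)$ with probability at most $\eta$.

\begin{thm}\label{thm:capacity}
Let $D\in\{2,3\}$, $0<p<1/2$ and $0<R<1-h(p)$. There is a constant $c>0$ such that, for all sufficiently large $N$ and all $f$ with $e^{-cN}\le f\le1/2$, some binary code of length $N$ and rate at least $R$ has a $D$-dimensional decoder with block error probability at most $f$ on $\mathrm{BSC}(p)$ and the bounds on $V$, $T$ and $E$ of Theorem~\ref{thm:main}. With $L=\log(N/f)$, the same code has a $D$-dimensional encoder with
\[
V=O(N),\qquad T=O(L^{1/D}),\qquad E=O(NL^{1/D}).
\]
\end{thm}

\begin{IEEEproof}
Choose $R'$ with $R<R'<1-h(p)$, and $\varepsilon>0$ with $(1-4\varepsilon)R'\ge R$. Take $\delta$ and $C$ as in Section~\ref{sec:code}.

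We first encode the product code. Let $I$ be an information set of $C$, so $|I|\ge(1-\varepsilon)n$. Let $G$ be the $n\times n$ binary matrix that sends each vector to the codeword agreeing with it on $I$. Put $|I|^D\ge(1-D\varepsilon)n^D$ message bits on $I^D$ and zeros elsewhere, and multiply by $G$ modulo $2$ along each axis in turn. Each multiplication fixes the entries on $I^D$ and puts the lines along its own axis into $C$. It replaces a line along any other axis by a sum of lines parallel to that line. So the result lies in $C^{\otimes D}$ and carries the message on $I^D$. By Lemma~\ref{lem:cannon}, this takes $O(n)$ steps.

Now take Shannon's code with $\eta=\delta^D/2$ as an inner code. Its parameters $k$ and $\ell$ are constants. A block consists of $k$ product codewords held on the same mesh. Each node encodes its $k$ bits into $\ell$ channel bits with a table of constant size. At the receiver, each node decodes its $\ell$ bits with another table, and the mesh then decodes the $k$ arrays. The nodes still have constant size.

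For any fixed message, the inner decodings fail independently, each with probability at most $\eta$. If fewer than $2\eta n^D$ fail, then Lemma~\ref{lem:product} corrects all $k$ arrays. So a block has length $\ell n^D$, rate at least $(1-D\varepsilon)R'$, and error probability at most $e^{-an^D}$, where $a=2\eta^2$. Take $n=\lceil(L/a)^{1/D}\rceil$ and $c=\varepsilon a/(16\ell)$, so that $\ell n^D\le\varepsilon N$ for large $N$. Placing blocks side by side and padding, as in the proof of Theorem~\ref{thm:main}, gives rate at least $(1-4\varepsilon)R'\ge R$, error probability at most $f$, and the stated costs.
\end{IEEEproof}

\section{Message Passing on General Graphs}\label{sec:routing}

Theorems 19 and 22 of \cite{blake} concern the following protocol. The vertices of a directed graph are placed bijectively on the ordinary mesh $\{1,\dots,n\}^D$, and one message is sent for each edge. All messages start together and make one hop per step, without waiting. A message corrects its first coordinate, then its second, and then, if $D=3$, its third. For bounded degree $d$ and large $N=n^D$, those theorems give a placement in which a node holds at most $2\log N+3d$ messages when $D=2$, and at most $4\log N+3d$ when $D=3$.

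We prove both at once, with a smaller bound. The random placement is Blake's, and the estimate is of a kind familiar from randomized routing \cite{vb}. Counting on a directed link avoids the separate cases for each dimension and each type of conflict.

\begin{thm}\label{thm:routing}
Fix $D\in\{2,3\}$ and $d\ge1$. For sufficiently large $N=n^D$, every directed graph on $N$ vertices with in-degrees and out-degrees at most $d$ has a placement in which every node holds $O(d\log N/\log\log N)$ messages at all times.
\end{thm}

\begin{IEEEproof}
Fix a step $\tau$ and a directed link entering a node $v$ along axis $j$. If a message from $s$ to $t$ crosses this link at step $\tau$, then
\[
t_i=v_i\quad(i<j),\qquad s_i=v_i\quad(i>j),\qquad\sum_{i\le j}|s_i-v_i|=\tau,
\]
and the link determines the sign of $s_j-v_j$. So the $D$ numbers $s_1,\dots,s_{j-1},t_j,\dots,t_D$ determine $(s,t)$, and there are at most $N$ such pairs.

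Place the vertices uniformly at random and let $r=\lceil2\log N/\log\log N\rceil$. For large $N$, any $r$ given vertex-disjoint edges all land on such pairs with probability at most $N^r/(N-2r)^{2r}\le(4/N)^r$. Any $4dr$ edges include $r$ vertex-disjoint ones, by greedy choice. Hence the link carries $4dr$ or more messages at step $\tau$ with probability at most
\[
\binom{dN}{r}\Big(\frac4N\Big)^r\le\frac{(4d)^r}{r!}=N^{-2+o(1)}.
\]
There are at most $2DN\cdot Dn=O(N^{3/2})$ choices of link and step, so some placement avoids all these events. A node has at most $2D$ incoming links, starts with at most $d$ messages, and is the destination of at most $d$. It therefore never holds more than $8Ddr+d$ messages.
\end{IEEEproof}

\section{Conclusion}

Blake's decoding theorem follows from three elementary facts: bit flipping corrects an expander code, a product code can be corrected one axis at a time, and a mesh multiplies matrices in time proportional to its side. The same circuit encodes, and with an inner code it works at any fixed rate below the capacity of a binary symmetric channel.

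The result has some limitations, which suggest further questions.
\begin{itemize}
\item For $f\le1/N$ we have $L\le-2\log f$. The encoder then has energy $O(N(-\log f)^{1/D})$, while the decoder pays an extra factor $\log L$ for its rounds of flipping. We do not know whether this factor can be removed.
\item The constants are very poor, and $H$ is obtained by a probabilistic argument. We have not studied how the cost grows as the rate approaches capacity.
\item We prove no new lower bounds. In three dimensions the comparison is with the energy bound only, and the time lower bound conjectured in \cite{blake} is not addressed here.
\end{itemize}

\end{document}
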